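# The nonlinear stability limit of stabilised Persistent Contrastive Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilised persistent contrastive divergence integrates a slow–fast Langevin system with an $m$-stage Chebyshev method, whose linear stability interval grows like $m^2$. We determine, as $m\to\infty$, the range of steps that are stable for all energies with particle Hessian between $\mu$ and $L$. For the undamped scheme of Valsecchi Oliva, Akyildiz and Duncan, the stability limit tends to $\pi^2/(2L)$. With any damping $\eta=o(m^2)$ it is $(H_\star+o(1))m$, where $H_\star\le 8/(L-\mu)$ is the root of an explicit scalar equation. Above this limit the parameter iterates can diverge exponentially, even when the log-likelihood is strongly concave. A single six-dimensional model rules out superlinear growth for every fixed damping.

## 1 Introduction

Maximum likelihood training of an energy-based model $p_\theta\propto e^{-E(\theta,\cdot)}$ requires samples from the current model. Persistent contrastive divergence (PCD) [2] obtains them from particles that evolve alongside the parameter. Valsecchi Oliva, Akyildiz and Duncan [1] model this procedure by a slow–fast diffusion and prove uniform-in-time error bounds for its discretisations.

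A small averaging error requires fast particles, which make the system stiff. For this reason [1] introduces Stable PCD (SPCD), based on an $m$-stage Chebyshev recursion [3, 4]. Its error bounds assume a numerical Lyapunov condition, which is verified in examples for small steps. Section 7.3 of [1] leaves open whether the admissible step grows like $m^2$ for nonlinear drifts. Since $m$ Euler–Maruyama steps cost as much as one SPCD step, only superlinear growth would give an unbounded gain.

The same question arises for damped Chebyshev methods. SK-ROCK [5] is analysed for Gaussian targets in [6], and [8] reports numerical instability inside its linear stability interval. Accelerated optimisation rates are proved in [7] for quadratics and, with a modified method, for small perturbations of them. The experiments there suggest such rates for all smooth strongly convex functions. Contractivity of Runge–Kutta methods on convex potentials is studied in [9].

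The closest results concern the heavy-ball method, the constant-coefficient analogue of the Chebyshev recursion. It can cycle [10], and Goujaud, Taylor and Dieuleveut [11] prove that no tuning accelerates it. Its sharp worst-case rates are studied in [12, 13]. From [11, 16] we take the idea of prescribing a trajectory and then interpolating a potential, and our upper bound is a dissipation inequality in the spirit of [10]. A Chebyshev step differs from heavy ball in that its friction increases from zero and its velocity is then reset. The worst trajectory must adapt its frequency to the changing friction and end each step almost at rest.

Our contributions are the following.

- We identify the exact first-order asymptotics of the nonlinear stability limit, for all $0<\mu<L$ and all dampings $\eta=o(m^2)$. The result covers the noise placements of SPCD, S-ROCK and SK-ROCK. No damping gives a limit larger than $O(m)$.
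- For the undamped scheme of [1], we show that the limit is below $\pi^2/(2L)$ for every $m$ and converges to this value. Three Euler–Maruyama steps already reach $6/L$.
- We construct one model, independent of the method, on which the admissible step is $O(m)$ for every fixed damping.

Section 2 introduces the schemes, and Section 3 gives the main results and assumptions. Section 4 bounds the energy of the frozen recursion, and Section 5 constructs matching trajectories. Section 6 transfers both results to the coupled scheme.

## 2 Background and preliminary results

Given data $y_1,\dots,y_M$, let $V(\theta)=-M^{-1}\sum_j\log p_\theta(y_j)$. For a state $S=(\theta,x^1,\dots,x^N)$, put
$$G(S)=\frac1N\sum_{i=1}^N\nabla_\theta E(\theta,x^i)-\frac1M\sum_{j=1}^M\nabla_\theta E(\theta,y_j).$$
The multiscale system of [1] is
$$d\theta_t=G(S_t)\,dt+\sqrt{2/N}\,dW^0_t,\qquad dX^i_t=-\varepsilon^{-1}\nabla_xE(\theta_t,X_t^i)\,dt+\sqrt{2/\varepsilon}\,dW^i_t. \tag{1}$$
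We measure a time step $\delta$ on the fast scale, by $h=\delta/\varepsilon$. On this scale the drift is
$$F=\big(\varepsilon G,-\nabla_xE(\theta,x^1),\dots,-\nabla_xE(\theta,x^N)\big).$$

For $m\ge1$ stages and damping $\eta\ge0$, define
$$a=\operatorname{arcosh}\Big(1+\frac{\eta}{m^2}\Big),\quad b=ma,\quad \gamma_j=\tanh a\,\tanh(ja),\quad \sigma=\tau^2=\frac{2h\tanh a}{m\tanh b},$$
with $\sigma=2h/m^2$ when $\eta=0$. Let $\zeta$ be the increment of the noise in (1) over one step. The scheme maps $K_0=\widehat S_n$ to $K_m=\widehat S_{n+1}$ by
$$\begin{aligned}K_1&=K_0+\tfrac\sigma2F(K_0+\alpha_0\zeta)+\beta_0\zeta,\\ (1+\gamma_j)K_{j+1}&=2K_j-(1-\gamma_j)K_{j-1}+\sigma F(K_j+\alpha_j\zeta)+\beta_j\zeta .\end{aligned}\tag{2}$$

*Remark 2.1.* This is the usual first-order Chebyshev recursion with $\omega_0=\cosh a$, since $T_{j\pm1}(\omega_0)/T_j(\omega_0)=\omega_0(1\pm\gamma_j)$. SPCD has $\eta=0$, $\beta_{m-2}=1/2$ and no other noise. SK-ROCK uses only $\alpha_0$ and $\beta_0$. The real numbers $\alpha_j,\beta_j$ are arbitrary throughout.

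We call the scheme **stable** if there are $C<\infty$ and $r<1$ such that
$$\mathbb E\|\widehat S_n\|^2\le Cr^n\|\widehat S_0\|^2+C\qquad\text{for all }n\text{ and }\widehat S_0. \tag{3}$$
The Lyapunov assumption $(A^{\varepsilon,\delta}_{\rm num})$ of [1] implies (3) at every admissible step.

With $\theta$ frozen and the noise removed, each particle follows
$$K_1=K_0-\tfrac\sigma2g_0,\qquad K_{j+1}-2K_j+K_{j-1}+\gamma_j(K_{j+1}-K_{j-1})=-\sigma g_j, \tag{4}$$
where $g_j=\nabla U(K_j)$ and $U=E(\theta,\cdot)$. If $g_j=\lambda K_j$, then
$$K_j=M_j(\lambda)K_0,\qquad M_j(\lambda)=\frac{T_j\big((1-\sigma\lambda/2)\cosh a\big)}{\cosh(ja)},$$
and $|M_j(\lambda)|\le1$ for $0\le\sigma\lambda\le4$. For arbitrary $g_j$, (4) gives $K_m=K_0-\sum_{j<m}w_jg_j$, with positive weights of sum $-M_m'(0)=h$.

**Example 2.2.** Take $E(\theta,x)=\frac L2\|x\|^2-\theta x_1$ on $\mathbb R\times\mathbb R^2$. Each step multiplies the mean of the second coordinate of a particle by $M_m(L)$. Thus (3) fails when $\sigma L>4$, that is, when
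$$hL>2m\tanh b/\tanh a. \tag{5}$$
For $\eta=0$ it also fails at $hL=m^2(1-\cos(\pi/m))<\pi^2/2$, where $M_m(L)=-1$. This resonance is the classical reason for damping. For fixed $\eta>0$, the frozen recursion on quadratic potentials is stable up to a step of order $m^2$. ∎

### 2.1 Notation and interpolation

Fix $0<\mu<L$ and put $\bar\lambda=(L+\mu)/2$. Let $\mathcal F$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, in any finite dimension. Define
$$\mathcal Q(x,g)=\frac{\langle g-\mu x,\,Lx-g\rangle}{2(L-\mu)},\qquad \varphi(\lambda)=\frac{(\lambda-\mu)(L-\lambda)}{2(L-\mu)},$$
so that $\mathcal Q(x,\lambda x)=\varphi(\lambda)\|x\|^2$. For two triples $(x,g,U)$ and $(x',g',U')$, define the trapezoidal error and the *slack* by
$$\mathcal T=U'-U-\tfrac12\langle g+g',x'-x\rangle,\qquad \Gamma=\mathcal Q(x'-x,g'-g)-|\mathcal T|.$$

**Theorem 2.3** (Wells [15]; see also [16]). *An arbitrary family of triples in $\mathbb R^d\times\mathbb R^d\times\mathbb R$ is of the form $(x,\nabla U(x),U(x))$ for some $U\in\mathcal F$ if and only if $\Gamma\ge0$ for every pair.*

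This is Wells's extension theorem applied to $U-\bar\lambda\|x\|^2/2$, with Lipschitz constant $(L-\mu)/2$ for the gradient.

A sequence of methods is **regular** if $m\to\infty$, $\eta=o(m^2)$ and $\eta\to\eta_\infty\in[0,\infty]$. Then $a\to0$ and $b\to b_\infty=\sqrt{2\eta_\infty}$.

## 3 Main results

We first motivate the formula for the limit. Recursion (4) is a leapfrog scheme with time step $\tau$ and friction. When $h$ is of order $m$, its stages oscillate many times within one step.

Suppose they oscillate with amplitude $A$ and curvature $\lambda$. Theorem 2.3, applied to consecutive stages, allows an energy gain of $\sigma\varphi(\lambda)\lambda A^2$ per stage, while friction removes $2\gamma_j\lambda A^2$. Applied to a stage and the minimiser, it allows the energy to be $(\lambda+t\varphi(\lambda))A^2$ for any $|t|\le1$. This suggests a largest relative gain of $\sigma R(2\gamma_j/\sigma)$ per stage, where
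$$R(y)=\max_{\mu\le\lambda\le L,\ |t|\le1}\ \frac{\lambda\,(\varphi(\lambda)-y)}{\lambda+t\varphi(\lambda)}. \tag{6}$$
Averaging over a step $h=Hm$ leads to
$$\mathcal I(H,b)=\int_0^1R\Big(\frac{\tanh b\,\tanh(bs)}{H}\Big)\,ds .$$

**Lemma 3.1.** *For $0<b\le\infty$, the equation $\mathcal I(H,b)=0$ has a unique positive root $H_\star(b)$. With $H_\star(0)=0$, this function is continuous and increasing on $[0,\infty]$, and $H_\star(\infty)=8/(L-\mu)$. Moreover,*
$$H_\star(b)\le\overline H(b):=\frac{8\tanh b\,\log\cosh b}{(L-\mu)\,b},\qquad \overline H(0):=0. \tag{7}$$

*Proof.* Since $0\le\varphi(\lambda)\le\lambda/2$ on $[\mu,L]$, the function $R$ is convex with slopes in $[-2,-2/3]$. It vanishes at $\max\varphi=(L-\mu)/8$. Hence $\mathcal I$ increases strictly in $H$, from $-\infty$ to $R(0)>0$, and is continuous and decreasing in $b$. At the root, Jensen's inequality shows that the argument of $R$ has mean at least $(L-\mu)/8$. This is (7), which also gives continuity at zero. ∎

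**Informal main result.** Let $h_\star(m,\eta)$ be the largest step up to which the scheme is stable for all models in the class below. Along every regular sequence,
$$h_\star(m,\eta)/m\longrightarrow H_\star(b_\infty),$$
and $h_\star(m,0)\to\pi^2/(2L)$. Theorem 6.3 gives the precise statement, and Theorem 6.4 treats a fixed model.

Euler–Maruyama reaches $2/L$ per gradient evaluation. The best asymptotic gain over it is therefore the factor $4L/(L-\mu)$, attained as $\eta\to\infty$. At the customary damping $\eta=0.05$, (7) gives $H_\star<0.39/(L-\mu)$, which is more than five times worse than Euler–Maruyama when $\mu\ll L$.

### 3.1 Assumptions

**Assumption $(A_{\mu,L})$.** The energy is smooth, its derivatives of each order at least two are bounded, and $\mu I\preceq\nabla_x^2E\preceq LI$.

**Assumption $(A^{\rm av})$.** There are $c,C>0$ with $\langle\nabla V(\theta),\theta\rangle\ge c\|\theta\|^2-C$.

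We define $h_\star(m,\eta)$ as the supremum of the $h_0$ with the following property. For every $h\le h_0$, every model satisfying both assumptions and every $N$, the scheme is stable for all sufficiently small $\varepsilon$.

**Example 3.2** (Linearly tilted models). Our nonlinear counterexamples have one observation $y_1=0$ and
$$E(\theta,x)=U(x)-\langle\theta,x\rangle,\qquad\theta,x\in\mathbb R^d, \tag{8}$$
where $U\in\mathcal F$ is smooth with bounded higher derivatives. This is the multivariate form of the worked example in [1]. The Cramér–Rao inequality gives $\nabla^2V=\operatorname{Cov}_{p_\theta}(X)\succeq L^{-1}I$, so both assumptions hold.

The exact dynamics contracts exponentially for all $N$ and $\varepsilon$. Indeed, let $p,q_i$ be the differences of two synchronously coupled solutions, and let a bar denote the average over $i$. For small $c>0$, the positive definite form used in [1] satisfies
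$$\frac{d}{dt}\Big(\|p\|^2+\varepsilon\overline{\|q\|^2}-2c\varepsilon\langle p,\bar q\rangle\Big)\le-c\|p\|^2-\big(2\mu-c(L^2+2\varepsilon)\big)\overline{\|q\|^2}.$$
The constructions below are preserved by the dilation $U\mapsto\Lambda^2U(\cdot/\Lambda)$. We can thus make $\nabla^3U$ small enough for the frozen derivative condition $(A^z_\kappa)$ of [1]. ∎

## 4 The frozen recursion

In this section $U\in\mathcal F$ has minimum $U(0)=0$. All estimates are uniform in $U$, $K_0$ and the dimension.

**Lemma 4.1.** *Suppose that $\tau\to0$, $m\tau\to\infty$ and $\gamma_m=o(\tau)$. Put $\nu=\sigma+\gamma_m$. Then*
$$U(K_m)\le\exp\big(m\sigma\,\mathcal I(h/m,b)+o(m\nu)\big)\,U(K_0).$$

*Proof.* Extend (4) to $j=m$. Set $v_j=(K_{j+1}-K_j)/\tau$, $v_{-1}=-v_0$ and $z_j=(g_{j+1}-g_j)/\tau$. Then $\|z_j\|\le L\|v_j\|$ and
$$v_j-v_{j-1}=-\tau g_j-\gamma_j(v_j+v_{j-1}),\qquad0\le j\le m. \tag{9}$$
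Consequently,
$$\mathcal E_j:=U(K_j)+\tfrac12\langle v_{j-1},v_j\rangle=(1+O(\tau))\big(U(K_j)+\tfrac12\|v_j\|^2\big).$$
The vectors $K_j,g_j,v_j,z_j$ are $O(\mathcal E_j^{1/2})$, and $v_{j\pm1}-v_j=O(\tau\mathcal E_j^{1/2})$.

Theorem 2.3 gives
$$U(K_{j+1})-U(K_j)\le\tfrac\tau2\langle g_j+g_{j+1},v_j\rangle+\sigma\mathcal Q(v_j,z_j).$$
Substituting (9) at $j$ and $j+1$, and using $\gamma_{j+1}\ge\gamma_j$, yields
$$\mathcal E_{j+1}-\mathcal E_j\le\sigma\mathcal Q(v_j,z_j)-2\gamma_j\|v_j\|^2+O(\nu\tau)\mathcal E_j. \tag{10}$$
Equation (9) also gives
$$\begin{aligned}\langle K_{j+1},v_j\rangle-\langle K_j,v_{j-1}\rangle&=\tau\big(\|v_j\|^2-\langle K_j,g_j\rangle\big)+O(\nu)\mathcal E_j,\\ \langle g_{j+1},v_j\rangle-\langle g_j,v_{j-1}\rangle&=\tau\big(\langle v_j,z_j\rangle-\|g_j\|^2\big)+O(\nu)\mathcal E_j.\end{aligned}\tag{11}$$

Fix $\gamma\in[0,\gamma_m]$, put $\rho=\sigma R(2\gamma/\sigma)=O(\nu)$, and consider the cubic
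$$\Pi(\lambda)=(\rho+2\gamma)\lambda-(|\rho|+\sigma\lambda)\varphi(\lambda).$$
By (6), it is nonnegative on $[\mu,L]$. It is nonnegative on the rest of $[0,\infty)$ because $\varphi\le0$ there and $\rho\ge-2\gamma$. It therefore factors as
$$\Pi(\lambda)=c_0(\lambda+c_1)\big((\lambda-c_2)^2+c_3\lambda\big),\qquad c_i\ge0.$$
Expanding gives $\Pi=\Pi_0+\lambda\Pi_1$, where $\Pi_0,\Pi_1$ are sums of squares of affine functions. Their coefficients are $O(\nu)$, since $0\le\Pi_i\le\Pi$ on $[1,2]$.

Consider the quadratic form
$$\mathcal B=\tfrac\rho2\big(\langle K,g\rangle+\|v\|^2\big)-|\rho|\mathcal Q(K,g)-\sigma\mathcal Q(v,z)+2\gamma\|v\|^2 .$$
It is mapped to $\Pi$ by the linear substitution
$$\big(\|K\|^2,\langle K,g\rangle,\|g\|^2,\|v\|^2,\langle v,z\rangle,\|z\|^2\big)\mapsto(1,\lambda,\lambda^2,\lambda,\lambda^2,\lambda^3).$$
The polynomials $\Pi_0$ and $\lambda\Pi_1$ are images of nonnegative forms in $(K,g)$ and $(v,z)$, respectively. The kernel of the substitution is spanned by the two bracketed expressions in (11). Hence there are $k_1,k_2=O(\nu)$ with
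$$\mathcal B\ge k_1\big(\|v\|^2-\langle K,g\rangle\big)+k_2\big(\langle v,z\rangle-\|g\|^2\big). \tag{12}$$
Theorem 2.3, applied to $K_j$ and the minimiser, gives
$$\rho U(K_j)\ge\tfrac\rho2\langle K_j,g_j\rangle-|\rho|\mathcal Q(K_j,g_j).$$
Define
$$\mathcal L_j=\mathcal E_j+\tau^{-1}\langle k_1K_j+k_2g_j,\,v_{j-1}\rangle=(1+O(\nu/\tau))\mathcal E_j .$$
Since $\nu=o(\tau)$, the last inequality and (10)–(12) show that $\mathcal L_{j+1}\le(1+\rho+o(\nu))\mathcal L_j$ whenever $\gamma_j\ge\gamma$.

Split the stages into at most $n_0$ consecutive blocks, on each of which $\gamma_j$ varies by at most $\gamma_m/n_0$. On each block take $\gamma$ to be the smallest $\gamma_j$. Passing between $\mathcal L$ and $\mathcal E$ costs a factor $1+O(\nu/\tau)$ per block, and $\nu/\tau=o(m\nu)$. Thus
$$\log\frac{\mathcal E_m}{\mathcal E_0}\le\sum_{j<m}\sigma R(2\gamma_j/\sigma)+O(m\nu/n_0)+o(m\nu).$$
By monotonicity, the sum is $m\sigma\mathcal I(h/m,b)+O(\nu)$. Finally, $\mathcal E_0\le U(K_0)$, and
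$$U(K_m)\le\mathcal E_m+\tfrac18\|v_m-v_{m-1}\|^2=(1+O(\sigma))\mathcal E_m .$$
Since $n_0$ is arbitrary, the lemma follows. ∎

We call a step **decreasing** if, for some $c>0$, we have $U(K_m)\le(1-c)U(K_0)$ for all $U$ and $K_0$.

**Proposition 4.2.**

(i) *Along a regular sequence, let $0<H<H_\star(b_\infty)$. For large $m$, every step $h\le Hm$ is decreasing.*

(ii) *Let $\eta=0$ and $h_0<\pi^2/(2L)$. For large $m$, every step $h\le h_0$ is decreasing.*

*Proof.* We first record a cruder bound, of the type used for heavy ball in [14]. By (9), $\tau\langle g_0,v_0\rangle=-2\|v_0\|^2$, and for $j\ge1$,
$$\tau\langle g_j,v_j\rangle\le\tfrac12\|v_{j-1}\|^2-(\tfrac12+\gamma_j)\|v_j\|^2 .$$
Summing the inequality $U(K_{j+1})-U(K_j)\le\tau\langle g_j,v_j\rangle+\frac{\sigma L}2\|v_j\|^2$ gives
$$U(K_m)-U(K_0)\le-\tfrac32\|v_0\|^2-\tfrac12\|v_{m-1}\|^2+\sum_{j=0}^{m-1}\big(\tfrac{\sigma L}2-\gamma_j\big)\|v_j\|^2. \tag{13}$$
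Also $\|v_0\|^2=\sigma\|g_0\|^2/4\ge\sigma\mu U(K_0)/2$. The step is therefore decreasing if the right side of (13) is at most $-\|v_0\|^2$.

(i) It suffices to show that every sequence $h\le Hm$ has a subsequence of decreasing steps. We may assume that either $\tau/a\to\infty$ or $\tau=O(a)$. In both cases $\sigma=O(\gamma_m)\to0$, since $b_\infty>0$.

In the first case, $m\tau=b\tau/a\to\infty$, so Lemma 4.1 applies. For some $c>0$ we have $h/m\le(1-c)H_\star(b)$. The slope bound on $R$ and the concavity of $\tanh$ give
$$\sigma\mathcal I(h/m,b)\le-\frac{2c}3\int_0^12\tanh a\tanh(bs)\,ds\le-\frac{2c}3\gamma_m .$$
As $\nu=O(\gamma_m)$, the exponent in Lemma 4.1 is eventually negative.

In the second case, $\gamma_j\sim ja^2$ for fixed $j\ge1$. Hence there is a fixed $j_0$ with $\gamma_j\ge\sigma L/2$ for all $j\ge j_0$. Induction in (9) gives $\|v_j\|=O(\|v_0\|)$ for $j<j_0$. The sum in (13) is then at most $O(\sigma)\|v_0\|^2$.

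(ii) Here $v_{j+1}-2v_j+v_{j-1}=-\sigma z_j$. Set $u_j=\|v_j\|$ for $j\ge0$, and $u_{-1}=-u_0$. The triangle inequality gives
$$u_{j+1}+u_{j-1}\ge(2-\sigma L)u_j,\qquad j\ge0 .$$
Define $\omega\in(0,\pi)$ by $2\cos\omega=2-\sigma L$. Then $m\omega\le\pi-c$ for some $c>0$ and all large $m$. The sequence $s_j=\sin((j+\frac12)\omega)$ satisfies the last recursion with equality and is positive for $0\le j<m$.

The Wronskian $u_{j+1}s_j-u_js_{j+1}$ vanishes at $j=-1$ and is nondecreasing. Hence $u_j\le u_{m-1}s_j/s_{m-1}\le Cu_{m-1}$ for $0\le j<m$. The sum in (13) is thus $O(m\sigma)\|v_{m-1}\|^2$, and $m\sigma=2h/m\to0$. ∎

## 5 Expanding orbits

Suppose $\sigma L\le4$. An **expanding orbit** is a sequence of triples $(K_J,g_J,U_J)_{J\ge0}$, with $K_J\ne0$ in a finite-dimensional space, that has the following properties.

- (a) Each block $K_{nm},\dots,K_{nm+m}$ satisfies (4) with the vectors $g_{nm},\dots,g_{nm+m-1}$.
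- (b) For some $\varrho>1$ and integer $P\ge1$, replacing $J$ by $J+Pm$ multiplies $K_J,g_J$ by $\varrho^P$ and $U_J$ by $\varrho^{2P}$.
- (c) For some $c>0$, every pair has slack $\Gamma\ge c\|K_{J'}-K_J\|^2$.
- (d) The vector $u=\sum_{j<m}w_jK_j$ is nonzero.

Property (d) will pass the divergence from the particles to the parameter.

### 5.1 The sharp threshold

**Proposition 5.1.** *Along a regular sequence, let $h=Hm$ with $H>H_\star(b_\infty)$. For large $m$ there is an expanding orbit.*

*Proof.* We use a narrow band of frequencies whose centre follows a maximiser in (6). The width of the band makes distant stages almost orthogonal. Note that $\sigma\to0$, $m\sigma\ge2H$ and $a=O(\sigma)$.

*The amplitude.* Put $y(s)=\tanh b_\infty\tanh(b_\infty s)/H$, so that $\int_0^1R(y)>0$. By approximating maximisers in (6), choose smooth functions $\lambda,t,\chi$ on $[0,1]$, with values in $(\mu,L)$, $(-1,1)$ and $[0,1)$, such that
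$$I:=\int_0^1\frac{\lambda(\chi\varphi-y)}{\lambda+t\varphi}\,ds>0,\qquad\varphi=\varphi(\lambda).$$
We can arrange that $(\lambda,t,\chi)=(\bar\lambda,0,0)$ within $3s_0$ of the endpoints, for some $s_0\in(0,1/12)$.

Regard these as functions of $j=ms$, and write a dot for $d/dj$. Define $A>0$ and $p$ by
$$A(0)=1,\qquad p=t\varphi A^2,\qquad\frac d{dj}(\lambda A^2+p)=\big(\sigma\chi\varphi-2a\tanh(aj)\big)\lambda A^2. \tag{14}$$
Then $\dot A/A=O(\sigma)$, $\ddot A/A=O(\sigma^2)$ and $\log A(m)^2=m\sigma(I+o(1))$. Fix $\psi\in(0,1)$ so small that
$$\varrho:=A(m)\cos\psi\ge e^{m\sigma I/4}$$
for large $m$.

*The points.* Let $\omega=\tau\sqrt\lambda+O(1/m)$, where the correction is constant in $j$. Choose it so that $\Phi(j)=\int_0^j\omega$ satisfies $\Phi(m)\equiv\psi\pmod{2\pi}$.

Fix a small $\kappa>0$ and put $n_f=\lceil\kappa\tau m\rceil$, which tends to infinity. For $J=nm+j$ with $0\le j<m$, let $\mathbf c_J,\mathbf s_J\in\mathbb R^{n_f}$ have coordinates
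$$\sqrt{2/n_f}\,\cos\big(\Phi(j)+\pi kJ/m\big),\qquad\sqrt{2/n_f}\,\sin\big(\Phi(j)+\pi kJ/m\big),\qquad0\le k<n_f .$$
Take an orthonormal basis $(e_n)$ of $\mathbb R^m$, indexed modulo $m$. Let the unit vector $\mathbf e_J$ equal $e_{n-1}$ for $j\le s_0m$ and $e_n$ for $j\ge2s_0m$. In between, it rotates from one to the other through an angle that is a fixed smooth function of $j/m$. Set
$$A_J=\varrho^nA(j),\qquad\mathbf a_J=A_J\mathbf e_J,\qquad K_J=\mathbf c_J\otimes\mathbf a_J .$$
The formula for block $n$, evaluated at $j=m$, gives the first point of block $n+1$.

Define $g_J$ by (4). Put $\omega_k=\omega+\pi k/m$, and let $D_J$ act diagonally on the first factor with entries $(2-2\cos\omega_k/\cosh a)/\sigma$. Set
$$f_J=g_J-D_JK_J,\qquad p_J=\varrho^{2n}p(j),\qquad U_J=\tfrac12\langle K_J,D_JK_J\rangle+p_J .$$
Properties (a) and (b) hold, with $P=2m$.

Below, $\xi$ denotes any quantity of norm at most $C\kappa+o(1)$, with $C$ independent of $\kappa$. Then $D_J=\lambda+\xi$. Taylor expansion in (4), using $\dot\omega=O(\tau\sigma)$, gives
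$$f_J=\sigma^{-1}\,\mathbf s_J\otimes\big(\dot\omega\,\mathbf a_J+2\omega(\dot{\mathbf a}_J+\gamma_j\mathbf a_J)\big)+\xi\tau A_J=O(\tau A_J). \tag{15}$$
For a pair $J<J'$ we drop the indices and use primes. Direct expansion gives
$$\mathcal T=p'-p+\tfrac12\langle(D'-D)K,K'\rangle-\tfrac12\langle f+f',K'-K\rangle. \tag{16}$$

Call $J$ *quiet* if it lies within $s_0m/2$ of a multiple of $m$. There $A(j)$ is proportional to $1/\cosh(aj)$, and the frequencies and $\mathbf e_J$ are constant. Substitution in (4) gives $f_J=0$ exactly. All quiet triples thus come from one quadratic, with Hessian $\bar\lambda+\xi$, and satisfy (c) among themselves.

*Correlations.* Let $\mathcal D(l)=n_f^{-1}\sum_ke^{i\pi kl/m}$, which has period $2m$. Then
$$\langle\mathbf c,\mathbf c'\rangle=\operatorname{Re}\big(e^{i(\Phi'-\Phi)}\mathcal D(J'-J)\big)+\operatorname{Re}\big(e^{i(\Phi'+\Phi)}\mathcal D(J'+J)\big). \tag{17}$$
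For $|l|\le m$, summing the geometric series shows that $\mathcal D(l)\to0$ if $|l|\tau\to\infty$. If $l\tau\to x\in\mathbb R$, then $\mathcal D(l)\to\int_0^1e^{i\pi\kappa xs}ds$, which has modulus less than one unless $x=0$.

It follows that $\|\mathbf c_J\|$ and $\|\mathbf s_J\|$ tend to one when $J/m$ stays away from the integers. Moreover, $\|\mathbf c_J\|$ is bounded below uniformly in $J$. Indeed, if $|\mathcal D(2J)|\to1$, the only limit points of $\|\mathbf c_J\|^2$ are $2$ and $1+\cos2\psi$.

We claim that, for small $\kappa$ and large $m$, pairs that are not both quiet have $K\ne K'$ and satisfy (c). It suffices to show that every sequence of such pairs, with $m\to\infty$, has a subsequence on which $K\ne K'$ and $\liminf\Gamma/\|K'-K\|^2>0$.

*Case 1: $\langle K,K'\rangle=o(\|K\|^2+\|K'\|^2)$.* Here $g=\lambda K+\xi\|K\|$ and $|p|=(|t|\varphi+o(1))\|K\|^2$, and likewise for the primed quantities. By (16),
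$$\Gamma\ge\big((1-|t|)\varphi+\xi\big)\|K\|^2+\big((1-|t'|)\varphi'+\xi\big)\|K'\|^2 .$$
This proves the claim for small $\kappa$.

Case 1 includes blocks whose numbers differ by at least $m-1$, because then $A_{J'}/A_J\to\infty$. It also includes differences between $2$ and $m-2$, because then $\mathbf e\perp\mathbf e'$. In consecutive blocks, $\mathbf e\perp\mathbf e'$ unless $j'\le2s_0m$. By (17), and since the points are not both quiet, only the following two cases remain.

*Case 2: $J<nm\le J'\le(n+2s_0)m$, and $l=J+J'-2nm$ is $O(1/\tau)$.* Both points lie within $3s_0m$ of $nm$, so $D=D'$ and $p=p'=0$. The first term of (17) tends to zero, and $\Phi+\Phi'\equiv\psi+\omega(0)l$.

If $l\tau\to0$, the second term tends to $\cos\psi<1$. If $l\tau$ has a nonzero limit, then $|\mathcal D(l)|$ has a limit below one. In either event, $\|K'-K\|\ge c(A_J+A_{J'})$. The vectors $f,f'$ are therefore negligible, and $\Gamma=(\varphi(\bar\lambda)+\xi)\|K'-K\|^2$.

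*Case 3: the points lie in one block, and $l=J'-J$ is $O(1/\tau)$.* By scaling, we may omit the factor $\varrho^n$. If $l\tau$ has a positive limit, (17) gives $\|K'-K\|\ge cA$. Also $D'-D=o(1)$, $p'-p=o(A^2)$ and $f,f'=o(A)$. Hence $\Gamma=(\varphi+\xi)\|K'-K\|^2$.

If $l\tau\to0$, then Taylor expansion and (15) give
$$K'-K=-l\omega\,\mathbf s\otimes\mathbf a+\xi l\tau A,\qquad D'-D=l\dot\lambda+\xi l\sigma,\qquad f'-f=\xi\tau A .$$
Therefore
$$\|K'-K\|^2=l^2\sigma\lambda A^2(1+\xi),\qquad\mathcal Q(K'-K,g'-g)=l^2\sigma\lambda A^2(\varphi+\xi).$$
Up to errors $\xi l\sigma A^2$, the three terms in (16) are
$$l\dot p,\qquad\tfrac l2\dot\lambda A^2,\qquad l\big(\tfrac12\dot\lambda A^2+2\lambda A\dot A+2\gamma_j\lambda A^2\big).$$
By (14), their sum is $\mathcal T=l\sigma\lambda A^2(\chi\varphi+\xi)$. Since $l\ge1$ and $\max\chi<1$, the claim follows. This proves (c).

If (d) fails, move the point with $j=\lfloor m/4\rfloor$ slightly, together with its copies under (b). Recompute $g_{j-1},g_j,g_{j+1}$ and their copies from (4). The affected points are distinct from all other points. By (b), they are separated from them by a fixed multiple of the larger norm. A sufficiently small move thus preserves (c), and it makes $u\ne0$ because $w_j>0$. ∎

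### 5.2 An orbit in dimension six

The dimension in Proposition 5.1 grows with $m$. At the threshold $\overline H$ of (7), six coordinates suffice.

**Proposition 5.2.** *Fix $\eta\ge0$ and $H>\overline H(\sqrt{2\eta})$. For large $m$, the step $h=Hm$ has an expanding orbit in $\mathbb R^6$.*

*Proof.* Repeat the construction with $\lambda\equiv\bar\lambda$ and $t\equiv0$. The hypothesis says that $\int_0^1y<\varphi(\bar\lambda)$. We can therefore obtain $I>0$ with $\chi$ vanishing near $0$, $1/2$ and $1$.

Omit the factor $\mathbf e_J$, and give $\mathbf c_J$ the coordinates
$$\cos(\omega j+k\vartheta),\qquad\vartheta=2\pi j/m,\qquad k\in\{0,1,2,3,q,q+1\},$$
where $q$ is a large fixed integer. Define $\mathbf s_J$ and $D$ correspondingly, with $\omega_k=\omega+2\pi k/m$. Then (a) and (b) hold with $P=1$. No $K_J$ vanishes: two consecutive coordinates could vanish together only at $j=0$ or $j=m/2$, where their moduli are $1$ and $\cos(\psi/2)$.

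Now $p=0$, and $D=\bar\lambda+o(1)$ is constant. Also $f_J=O(\tau A_J)$, and $f_J=0$ unless $|\sin\vartheta|\ge c$. Implied constants in this proof do not depend on $q$, once $m$ is large. By (16), (c) holds except possibly for pairs which, in some order, satisfy
$$|\sin\vartheta|\ge c,\qquad\|K_{J'}-K_J\|\le C\tau A_J .$$
We show that such points are nearby stages of one block. With $r=A_{J'}/A_J$, all six coordinates satisfy
$$\cos(\omega j+k\vartheta)=r\cos(\omega j'+k\vartheta')+O(\tau). \tag{18}$$

As in Prony's method, apply the filter $x_{k+1}+x_{k-1}-2x_k\cos\vartheta'$ at $k=1,2$. It annihilates the cosines on the right. One of the two corresponding cosines on the left has modulus at least $|\sin\vartheta|/2$. Hence $\cos\vartheta-\cos\vartheta'=O(\tau)$.

After replacing $(j',\vartheta')$ by its negative if necessary, we have $\vartheta'\equiv\vartheta+O(\tau)\pmod{2\pi}$. Two consecutive coordinates determine a sine as well as a cosine, so (18) gives
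$$e^{i(\omega j+k\vartheta)}=re^{i(\omega j'+k\vartheta')}+O(\tau),\qquad k=0,q .$$
Thus $r=1+O(\tau)$. With $l=j-j'$, each of $\omega l$, $2\pi l/m$ and $2\pi ql/m$ is within $O(\tau)$ of $2\pi\mathbb Z$.

Since $q\tau\to0$, the last two conditions give $l=n_1m+l_0$, with $n_1\in\{-1,0,1,2\}$ and $l_0=O(\tau m/q)$. As $m\sigma=O(1)$, we can fix $q$ so that $\omega|l_0|\le\psi/2$. But $\omega l\equiv n_1\psi+\omega l_0$, so $n_1=0$ and $l=O(1)$. Since $j\ge c'm$, the sign of $j'$ was not changed. Finally, $r=1+O(\tau)$ forces the two blocks to coincide.

For these pairs the last computation in Case 3 applies, with $\xi=o(1)$. The main terms of $\mathcal Q$, $\mathcal T$ and $\|K'-K\|^2$ all acquire the factor $\|\mathbf s_J\|^2\ge\frac12\sin^2\vartheta$. This proves (c), and (d) is arranged as before. ∎

### 5.3 From orbits to potentials

**Lemma 5.3.** *Given an expanding orbit, there are $r>0$ and a smooth $U$ such that*
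$$\nabla U(K_J+x)=g_J+\bar\lambda x\qquad\text{for }\|x\|\le r\varrho^{J/m}. \tag{19}$$
*The eigenvalues of $\nabla^2U$ lie in a compact subinterval of $(\mu,L)$, and all higher derivatives are bounded.*

*Proof.* By (b), $\|K_J\|$ is comparable to $\varrho^{J/m}$, and distinct points are separated by a fixed multiple of the larger norm. By (c), coincident points carry the same data.

On the ball $\|x\|\le2r\varrho^{J/m}$ around $K_J$, prescribe the values and gradients of $U_J+\langle g_J,x\rangle+\bar\lambda\|x\|^2/2$. Between balls with distinct centres, the slack differs from that of the centres by $O(r)\|K_{J'}-K_J\|^2$. Within a ball it is $\varphi(\bar\lambda)$ times the squared distance. Hence (c) holds on the union of the balls when $r$ is small.

The slack then remains nonnegative if $[\mu,L]$ is replaced by a slightly smaller interval. Apply Theorem 2.3 with that interval, and convolve with an even mollifier of radius $r$. The convolution preserves the Hessian bounds and (19), and makes all higher derivatives bounded. ∎

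## 6 The coupled scheme

### 6.1 Stability and escape

**Lemma 6.1.** *Suppose that the step $h$ is decreasing. For every model satisfying $(A_{\mu,L})$ and $(A^{\rm av})$, and every $N$, the scheme is stable for all sufficiently small $\varepsilon$.*

*Proof.* Constants here may depend on everything except $\varepsilon$ and the state. The minimiser $x_\star(\theta)$ of $E(\theta,\cdot)$ is Lipschitz. Define
$$e(S)=\sum_i\big(E(\theta,x^i)-E(\theta,x_\star(\theta))\big)^{1/2}.$$
This is comparable to $\sum_i\|x^i-x_\star(\theta)\|$. It is Lipschitz, because the gradient of each radicand is $O(\|x^i-x_\star(\theta)\|)$.

Put $B(\theta)=G(\theta,x_\star(\theta),\dots,x_\star(\theta))$. Strong log-concavity gives $\mathbb E_{p_\theta}\|X-x_\star(\theta)\|^2\le d_x/\mu$, so $B+\nabla V$ is bounded. As $B$ is Lipschitz, $(A^{\rm av})$ implies
$$\|\theta+\varepsilon hB(\theta)\|\le(1-c\varepsilon)\|\theta\|+C$$
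for small $\varepsilon$.

Consider a noiseless step $S\mapsto S'$. Its stages differ by $O(\varepsilon(1+\|\theta\|+e))$ from the frozen stages. Those lie within $O(e)$ of $(\theta,x_\star(\theta),\dots,x_\star(\theta))$. Since $\theta'=\theta+\varepsilon\sum_jw_jG(K_j)$,
$$\begin{aligned}\theta'&=\theta+\varepsilon hB(\theta)+O\big(\varepsilon e+\varepsilon^2(1+\|\theta\|)\big),\\ e(S')&\le(1-c)e+O\big(\varepsilon(1+\|\theta\|+e)\big).\end{aligned}$$
For small $\varepsilon$, the function $\mathcal V=\|\theta\|+\sqrt\varepsilon\,e$ therefore satisfies $\mathcal V(S')\le(1-c'\varepsilon)\mathcal V(S)+C$.

The noise changes $S'$ by $O(\|\zeta\|)$. By Minkowski's inequality, the same recursion holds for the $L^2$ norms of $\mathcal V(\widehat S_n)$, with a larger $C$. For fixed $\varepsilon$, $1+\mathcal V$ is comparable to $1+\|S\|$, so (3) follows. ∎

**Lemma 6.2.** *Given an expanding orbit for $(m,\eta,h)$, consider the model (8) with $U$ from Lemma 5.3. There are $r_1,r_2,r_3>0$ such that one step maps*
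$$\mathcal C_n=\big\{\max_i\|x^i-K_{nm}\|\le r_1\varrho^n,\ \ \|\theta\|\le r_2\varrho^n\big\}$$
*into $\mathcal C_{n+1}$ whenever $\|\zeta\|\le r_3\varrho^n$. This holds for every $N$, all small $\varepsilon$, and all dampings and steps in a neighbourhood of $(\eta,h)$. The step evaluates $\nabla U$ only in the balls of (19). At the parameters $(\eta,h)$, and for $n$ divisible by $P$,*
$$\|\theta'-\theta\|\ge\tfrac12\varepsilon\|u\|\varrho^n-C\|\zeta\|. \tag{20}$$

*Proof.* Choose $r_1\le\min\{r/3,\|u\|/(4h)\}$. First run the step at $(\eta,h)$ with $\varepsilon=0$, $\theta=0$ and $\zeta=0$. By (19) and induction, stage $j$ of particle $i$ is
$$K_{nm+j}+M_j(\bar\lambda)(x^i-K_{nm}).$$
This lies within $r_1\varrho^n$ of the orbit.

Use the maximum of the norms of $\theta,x^1,\dots,x^N$, in which $F$ is Lipschitz uniformly in $N$. If the parameters are changed by at most $r_4$, the true particle stages differ from those above by at most
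$$\big(C(r_2+r_4+\varepsilon)+C'r_3\big)\varrho^n,$$
and $\theta$ moves by at most $(C\varepsilon+C'r_3)\varrho^n$. Only $C'$ depends on the noise coefficients.

Choose $r_2$, and then $r_3$, $r_4$ and $\varepsilon$, small enough that the first bound is at most $\min\{1,\varrho-1\}r_1\varrho^n$ and the second is at most $(\varrho-1)r_2\varrho^n$. Require also $r_3\max_j|\alpha_j|\le r_1$. This proves the inclusion and the statement about the evaluations.

Finally, $\theta'-\theta=-\varepsilon\sum_jw_j\bar x_j+O(\|\zeta\|)$, where the particle mean $\bar x_j$ at stage $j$ is within $2r_1\varrho^n$ of $K_{nm+j}$. Properties (b) and (d) give (20). ∎

### 6.2 The stability limit

**Theorem 6.3** (Nonlinear stability limit). *Let $0<\mu<L$.*

(i) *Along every regular sequence, $h_\star(m,\eta)/m\to H_\star(\sqrt{2\eta_\infty})$.*

(ii) *There is $C=C(\mu,L)$ such that $h_\star(m,\eta)\le Cm$ for all $m\ge1$ and $\eta\ge0$.*

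(iii) *$h_\star(m,0)\le m^2(1-\cos(\pi/m))/L$ for all $m$, and $h_\star(m,0)\to\pi^2/(2L)$.*

*Moreover, in (i), let $h=Hm$ with $H>H_\star(\sqrt{2\eta_\infty})$. For large $m$ there are a model (8) and $\varrho>1$ with the following property. For every $N$, all small $\varepsilon$ and every $p<1$, there is a nonempty open set of initial states from which*
$$\mathbb P\Big(\limsup_{n\to\infty}\varrho^{-n}\|\widehat\theta_n\|>0\Big)\ge p .$$

*Proof.* We begin with the last assertion. Apply Proposition 5.1 and Lemma 6.2, and start in the interior of $\mathcal C_{n_0}$. The increments $\zeta_n$ are identically distributed Gaussians. The probability that $\|\zeta_n\|\le r_3\varrho^{n_0+n}$ for all $n$ therefore tends to one as $n_0\to\infty$. On this event, $\widehat S_n\in\mathcal C_{n_0+n}$ for all $n$. Since $\varrho^{-n}\zeta_n\to0$ almost surely, (20) proves the assertion.

On the same event $\|\widehat S_n\|\ge c\varrho^n$, so (3) fails. This gives the upper bound in (i). The lower bound follows from Proposition 4.2(i) and Lemma 6.1. Part (iii) follows from Example 2.2, Proposition 4.2(ii) and Lemma 6.1.

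Suppose that (ii) fails, so that $h_\star/m\to\infty$ along some sequence. By (5), $Lh_\star/m\le2\min\{m,1/\tanh a\}$. Hence $m\to\infty$ and $a\to0$. A subsequence is then regular, which contradicts (i). ∎

### 6.3 One model for all methods

The models above depend on $m$. They leave open the possibility that each fixed model eventually enjoys an $m^2$ enlargement. We now exclude this.

**Theorem 6.4.** *There is one model of the form (8), with $d=6$, that has the following property. For every $\eta\ge0$, every $H>\overline H(\sqrt{2\eta})$ and all large $m$, the scheme with $h=Hm$ is unstable for every $N$ and all small $\varepsilon$. For the undamped scheme, this holds for every $H>0$.*

*Proof.* Consider all triples $(m,\eta,h)$ with an expanding orbit in $\mathbb R^6$. Countably many of the neighbourhoods in Lemma 6.2 cover them. List the corresponding potentials as $\bar\lambda\|x\|^2/2+W_k(x)$, $k\ge1$, with each one repeated infinitely often.

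We have $\sup\|\nabla^2W_k\|<(L-\mu)/2$. On $\|x\|\ge1$ we also have $W_k=O(\|x\|^2)$ and $\nabla W_k=O(\|x\|)$. Choose a cutoff $\chi_k$ with values in $[0,1]$, compactly supported in $\{\|x\|>1\}$, that equals one on an annulus whose radii have ratio $k$. Taking $\chi_k$ to vary slowly enough in $\log\|x\|$ ensures that $\|\nabla^2(\chi_kW_k)\|\le(L-\mu)/2$. Set
$$U_\circ(x)=\tfrac12\bar\lambda\|x\|^2+\sum_{k\ge1}\Lambda_k^2\,(\chi_kW_k)(x/\Lambda_k).$$
Let $\Lambda_k\to\infty$ so fast that the supports are disjoint and the derivatives of the $k$th term of orders $3,\dots,k+2$ are bounded by one. Then $U_\circ\in\mathcal F$, and its derivatives of each order at least two are bounded.

Take a triple supplied by Proposition 5.2, and a listed potential whose neighbourhood contains it. Fix $N$ and a small $\varepsilon$. Dilations of this potential agree with $U_\circ$ on annuli of arbitrarily large inner radius and arbitrarily large ratio of radii.

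Lemma 6.2 is invariant under simultaneous dilation of the potential, the state and $\zeta$. Hence, from suitable states in these annuli, the chain follows the dilated orbit for arbitrarily many steps with probability at least $1/2$. The ratio $\mathbb E\|\widehat S_n\|^2/(1+\|\widehat S_0\|^2)$ is thus unbounded over $n$ and $\widehat S_0$, contradicting (3). ∎

## 7 Discussion

The small-step restriction in the S-ROCK results of [1] cannot be replaced by one of order $m^2$, even for a fixed model with a contractive exact dynamics. Over the whole class, the undamped limit is at most $4.5/L$ at $m=3$ and tends to about $4.93/L$. This is consistent with the marginal gains beyond three stages observed in [1], although those experiments use non-convex energies. Damping restores growth in $m$, at the linear rate $H_\star$.

These are worst-case results, and particular models may tolerate much larger steps. The constant $H_\star$ is asymptotic in $m$, and when $\eta$ is of order $m^2$ or larger we prove only the bound $O(m)$. We also leave open whether $H_\star$ is attained in bounded dimension, where our examples reach $\overline H$. The two thresholds have the same limit as $\eta\to\infty$.

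## References

[1] P. F. Valsecchi Oliva, Ö. D. Akyildiz and A. Duncan. Uniform-in-time convergence bounds for Persistent Contrastive Divergence algorithms. arXiv:2510.01944.

[2] T. Tieleman. Training restricted Boltzmann machines using approximations to the likelihood gradient. *ICML*, 2008.

[3] P. J. van der Houwen and B. P. Sommeijer. On the internal stability of explicit, $m$-stage Runge–Kutta methods for large $m$-values. *Z. Angew. Math. Mech.* 60, 1980.

[4] A. Abdulle and T. Li. S-ROCK methods for stiff Itô SDEs. *Commun. Math. Sci.* 6, 2008.

[5] A. Abdulle, I. Almuslimani and G. Vilmart. Optimal explicit stabilized integrator of weak order one for stiff and ergodic stochastic differential equations. arXiv:1708.08145.

[6] L. Vargas, M. Pereyra and K. C. Zygalakis. Accelerating proximal Markov chain Monte Carlo by using an explicit stabilised method. arXiv:1908.08845.

[7] A. Eftekhari, B. Vandereycken, G. Vilmart and K. C. Zygalakis. Explicit stabilised gradient descent for faster strongly convex optimisation. arXiv:1805.07199.

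[8] S. Wang and Z. Lu. Preconditioned implicit midpoint Langevin sampling for non-smooth Bayesian imaging. arXiv:2611.09980.

[9] J. M. Sanz-Serna and K. C. Zygalakis. Contractivity of Runge–Kutta methods for convex gradient systems. arXiv:1909.09971.

[10] L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.

[11] B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[12] M. Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310.

[13] D. Pasechnyuk-Vilensky and M. Takáč. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584.

[14] E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.

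[15] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* 8, 1973.

[16] A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.
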